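# How Fast Can a Reinforcement Learning Agent Discover Unknown Unknowns?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is placed in an environment whose states it has never heard of. A second agent, the oracle, knows every state and transition probability, and tries to visit as many distinct states as possible. How much longer does the first agent need to keep up? We call this slowdown the *price of unawareness*, and determine it up to logarithmic factors for episodic Markov decision processes with $A$ actions, horizon $H$ and an arbitrary countable state space. We prove that (1) a slowdown of $\tilde{\mathcal O}(AH^2/\varepsilon)$ suffices, in every environment, to discover a $1-\varepsilon$ fraction as many states as the oracle; (2) a slowdown of $\Omega(AH^2/\varepsilon)$ is necessary; and (3) at the cost of one more factor $H$, the slowdown depends on $A$, $H$ and $\varepsilon$ alone, without even a logarithm of the number of states or episodes. The algorithm behind (1) also certifies, after $T$ episodes, that no policy can leave its set $\mathcal S_T$ of visited states with probability above $\tilde{\mathcal O}(AH|\mathcal S_T|/T)$.

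## 1 Introduction

Reinforcement learning theory usually gives the agent a list of states and asks it to learn what happens in each. Zhu, de Carvalho, Yang and He [1] withdraw the list. Their agent knows only an *aware domain*, which grows whenever it meets a state whose existence it did not suspect, an *unknown unknown*. They want to show that unknown unknowns are discovered quickly and cheaply. Their evidence is a regret bound in terms of the total number $S$ of states, under a *homeland condition* that makes unseen states no more valuable than the average seen state. They also define the moment at which a state is discovered, but state no upper bound on it.

This paper studies the speed of discovery itself. A bound in terms of $S$ is of little use here, since $S$ is unknown and may be infinite. We compare the agent instead with an oracle that knows the environment and explores it optimally. The comparison is made separately in each environment.

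One might expect the oracle's advantage to grow with the environment, because a larger world has more places to hide a passage. We show that it does not. Whatever number of distinct states the oracle can expect to visit in $K$ episodes, an unaware agent can expect to visit a $1-\varepsilon$ fraction of that number in

$$
\mathcal O\!\left(\frac{AH^2}{\varepsilon}\,\min\left\{\log^8\frac{AHK}{\varepsilon},\;H\log^2\frac{AH}{\varepsilon}\right\}\right)\cdot K
$$

episodes, and the factor $AH^2/\varepsilon$ is necessary. No structural assumption is made on the environment.

The two terms in the minimum come from two algorithms. *Dyadic increment value estimation* (DIVE) splits the decline of a value function into logarithmically many increments, and estimates each one only from later data. *Rule-of-succession exploration* (ROSE) reweights actions by how often they lead to something rare. DIVE also yields a regret bound without the homeland condition, in which $S$ is replaced by the number of states actually met.

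## 2 Related Works

**Unknown state spaces.** Besides [1], Chen, Pacchiano and Zhang [2] study learning without a list of states, with regret bounded in terms of the reachable states. Autonomous exploration [3] learns to navigate to the states that are incrementally reachable within a given expected time. Neither compares the number of discoveries with that of an oracle.

**Optimal discovery.** For independent samples, the probability of a new species is the missing mass [4]. The closest predecessor of our question is due to Bubeck, Ernst and Garivier [5]. They choose among finitely many sampling distributions and compete with an oracle, assuming that no item of interest lies in two supports. In our problem there are exponentially or infinitely many policies, their supports overlap, and each discovery opens further choices.

**Coverage.** Bounding the slowdown through the unexplored mass requires a bound that is linear in both the number of visited states and $1/T$. The coverage algorithms of Al-Marjani, Tirinzoni and Kaufmann [6] and of Ridel and Cohen [7] have costs quadratic in $S$. Zhang, Ma and Singla [8] run optimistic Q-learning with zero rewards, an idea we reuse. Their coverage bound is linear in $S$ but quadratic in the inverse reaching probability. Optimal bounds without burn-in are known for a reward fixed in advance [9], and [10] treats a fixed list of rewards. The set of undiscovered states, however, depends on the data, and learning for all rewards at once costs an extra factor $S$ [11].

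**Techniques.** Estimating differences of value functions underlies momentum Q-learning [12], reference-advantage methods [13] and variance-reduced value iteration [14]. Our use of many scales follows multilevel Monte Carlo [15], and our estimator combines the median-of-means idea with Feige's inequality [16]. The multiplicative update of ROSE goes back to Dayan and Hinton [17], and [18] combines multiplicative updates with exploration bonuses. The lower bound adapts the trees with waiting states of Domingues et al. [19].

## 3 Notations and Preliminaries

**Episodic Markov decision process (EMDP).** An EMDP has a finite or countably infinite state space $\mathcal S$, a set of $A\ge2$ actions, a horizon $H\ge2$, an initial state $s_1$, and transition kernels $P_1,\dots,P_H$. The agent knows only the action set and $H$. It observes each state it enters and recognises states seen before.

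A *node* is $x=(h,s)$, and $x_1=(1,s_1)$. Nodes with $h=H+1$ are *terminal*. A *pair* $z=(x,a)$ consists of a non-terminal node and an action, so it is played at most once per episode. We write $P_z$ for the law of the next node, and $P_zf$ and $\operatorname{Var}_z(f)$ for the mean and variance of $f$ under it. The pair played at step $h$ of episode $t$ is $z_h^t$. The letter $C$ denotes a universal constant that may change between lines.

**Aware domain and escape probability.** The aware domain $\mathcal S_T$ is the set of states occupied at steps $1,\dots,H$ of the first $T$ episodes. The number $m_T$ of distinct pairs played in these episodes satisfies

$$H\le m_T\le AH|\mathcal S_T|.$$

The *escape probability* of a set $B\subseteq\mathcal S$ is

$$\rho(B)=\sup_\pi \mathbb P^\pi(s_h\notin B\text{ for some }h\le H),$$

where $\pi$ ranges over all policies, including randomised and history-dependent ones.

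## 4 Growing Awareness at the Pace of an Oracle

### 4.1 Measuring the Speed of Discovery

**An example of a cave.** A cave has $n$ chambers, and each trip can inspect one. One chamber hides a passage that opens with probability $p$, and each opening yields a new state. The oracle finds about $n+pK$ states in $K\ge2n$ trips. An unaware agent needs about $n/p$ trips just to find the passage.

If $pK\le\varepsilon n$, the passage accounts for at most an $\varepsilon$ fraction of the oracle's discoveries. Otherwise the search time $n/p$ is at most $K/\varepsilon$. Thus the states that make a search long also count as discoveries. We will show that this balance holds in every EMDP.

**Definition 1 (discovery curves).** For a given agent, let $D(T)=\mathbb E|\mathcal S_T|$. Let $D^*(K)$ be the supremum of $\mathbb E|\mathcal S_K|$ over all *oracle agents*, which know the EMDP and may adapt to their whole history.

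**Definition 2 (price of unawareness).** Given $A,H,K,\varepsilon$, the price of unawareness is the least ratio $T/K$ for which a single agent achieves

$$D(T)\ge(1-\varepsilon)D^*(K)\tag{1}$$

in every EMDP with $A$ actions and horizon $H$.

Each oracle episode leaves a fixed set $B$ with conditional probability at most $\rho(B)$, and visits at most $H$ states. Hence, for every finite $B$,

$$D^*(K)\le |B|+KH\rho(B).\tag{2}$$

### 4.2 Dyadic Increment Value Estimation

DIVE accepts rewards $r_t(z)\in[0,1]$ that are determined by the history before episode $t$ and are non-increasing in $t$. It needs their values only at pairs already played. For pure discovery we take $r_t\equiv0$.

**Checkpoints.** The checkpoints of $t\ge1$ are

$$\mathcal C(t)=\{2^i\lfloor t/2^i\rfloor: i\ge0\}\setminus\{0\}.$$

There are at most $\lfloor\log_2t\rfloor+1$ of them, all in $(t/2,t]$. Let $v^-$ be $v$ minus the largest power of two dividing $v$. DIVE maintains functions $1\equiv V_0\ge V_1\ge V_2\ge\cdots\ge0$ on nodes. Their increments $\Delta_v=V_{v^-}-V_v$ are non-negative and satisfy

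$$1-V_t=\sum_{v\in\mathcal C(t)}\Delta_v.\tag{3}$$

**A lower estimate of a mean.** Let $g$ be a positive multiple of $26$. If $k<g$, set $\operatorname{Low}_g(y_1,\dots,y_k)=0$. Otherwise form $g$ consecutive disjoint blocks of $b=\lfloor k/g\rfloor$ entries, divide each block sum by $b+1$, and return the $(g/26)$-th smallest result.

**Algorithm of DIVE.** Fix $\delta\in(0,1)$, and let $g_t=26\lceil40\log(8Ht^5/\delta)\rceil$.

**(0) Initialisation.** Set $U_0\equiv1$ on pairs and $V_0\equiv1$ on all nodes. Repeat the following for $t=1,2,\dots$

**(1) Estimating increments.** For each $z$ and $v\in\mathcal C(t)$, let $X_1,\dots,X_k$ be the successors of $z$ observed in episodes $v,\dots,t-1$. Write $k=k_{t,v}(z)$, and set

$$\hat\mu_{t,v}(z)=\operatorname{Low}_{g_t}\big(\Delta_v(X_1),\dots,\Delta_v(X_k)\big).$$

For $v=t$ there are no samples, and the estimate is $0$.

**(2) Updating values.** Set

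$$U_t(z)=\min\Big\{U_{t-1}(z),\Big(1-\sum_{v\in\mathcal C(t)}\hat\mu_{t,v}(z)\Big)_+\Big\},\qquad Q_t(z)=\min\{1,r_t(z)+U_t(z)\}.$$

Let $V_t(x)=\max_aQ_t(x,a)$ at non-terminal nodes and $V_t(x)=0$ at terminal nodes.

**(3) Acting.** Play a policy $\pi^t$ that is greedy for $Q_t$.

A pair that has never been played has $Q_t=1$, so nothing is stored outside the aware domain.

### 4.3 Rule-of-Succession Exploration

**Algorithm of ROSE.** Given $T$ and $\varepsilon$, let

$$J=\lceil2H\log(2A/\varepsilon)\rceil,\qquad n=\lfloor T/(2J)\rfloor,\qquad c=2+\log(AH).$$

**(0) Initialisation.** Let $\pi_1$ be uniform at every node. Repeat the following for rounds $j=1,\dots,J$. Leftover episodes are played arbitrarily.

**(1) Pilot batch.** Play $\pi_j$ for $n$ episodes, and let $N'_j(z)$ count the plays of $z$. Set $\phi_j(z)=\min\{1,c/N'_j(z)\}$, with $\phi_j(z)=1$ when $N'_j(z)=0$.

**(2) Main batch.** Play $\pi_j$ for $n$ further episodes. Each play of $z$ independently raises a *flag* with probability $\phi_j(z)$. Let $N_j(z)$ count the episodes of this batch that play $z$. Let $Y_j(z)$ count those among them that raise a flag at a strictly later step.

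**(3) Reweighting.** Set

$$\hat q_j(z)=\frac{Y_j(z)+1}{N_j(z)+1},\qquad \hat w_j(x)=\sum_a\pi_j(a|x)\hat q_j(x,a),\qquad \pi_{j+1}(a|x)=\pi_j(a|x)\frac{\hat q_j(x,a)}{\hat w_j(x)}.$$

## 5 Theoretical Analysis

### 5.1 The Price of Unawareness

**Theorem 1.** Let $A,H\ge2$, $K\ge1$ and $0<\varepsilon\le1/2$.

(a) DIVE with zero rewards and $\delta=\varepsilon/2$ satisfies (1) in every EMDP whenever
$$T\ge C\,\frac{AH^2K}{\varepsilon}\log^8\frac{AHK}{\varepsilon}.$$

(b) ROSE satisfies (1) in every EMDP whenever
$$T\ge C\,\frac{AH^3K}{\varepsilon}\log^2\frac{AH}{\varepsilon}.$$

(c) Suppose $H\ge16$, $\varepsilon\ge2^{-H/10}$ and $K\ge H/\varepsilon$. Every agent violates (1) in some finite EMDP whenever
$$T\le\frac{AH^2K}{32000\,\varepsilon}.$$

Part (a) is proved in Section 5.2, part (b) in Appendix D, and part (c) in Appendix E.

**Remark 1.** In the range of part (c), the price of unawareness is $\tilde\Theta(AH^2/\varepsilon)$. By part (b), it stays bounded as $K$ grows. Neither algorithm is told $K$.

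**Remark 2.** Some loss $\varepsilon$ is unavoidable for a polynomial slowdown. Taking $\varepsilon=2^{-H/10}$ in part (c) shows that fully matching the oracle costs a factor exponential in $H$.

### 5.2 Certifying That Unknown Unknowns Are Out of Reach

Let $\mathbb E_t$ denote expectation given the history before episode $t$. Put

$$L=\log(2HT/\delta),\qquad R_T=\sum_{t\le T}\mathbb E_t\sum_{h\le H}r_t(z_h^t).$$

**Theorem 2.** With probability at least $1-\delta$, DIVE satisfies, for all $t$, $z=(x,a)$ and $T$,

$$V_t(x)\ge\min\{1,\,r_t(z)+P_zV_t\},\tag{4}$$

$$\sum_{t\le T}V_t(x_1)\le R_T+C\big(L^4\sqrt{m_TR_T}+L^8m_T\big).\tag{5}$$

**Proof sketch.** The full proof is in Appendices A–C. It has three steps.

*Step 1: Use only later data.* The increment $\Delta_v$ is fixed before the samples that estimate it are drawn. No union bound over value functions is needed, and the error is governed by $\operatorname{Var}_z(\Delta_v)$.

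*Step 2: Bound relative fluctuations along an episode.* Every earlier value function is a supermartingale under the current policy. An entropy argument then bounds the relative fluctuations of $V_\tau-V_t$, summed over all $H$ steps, by roughly $V_\tau(x_1)\log T$.

*Step 3: Charge variances to relative fluctuations.* Recent increments have few samples, and rare large drops can give them large variance. Since values only decrease, such drops accumulate and become visible from an older checkpoint. This controls all scales with only a logarithmic loss.

**Corollary 1.** With zero rewards and probability at least $1-\delta$, for all $T$ and $K$,

$$\rho(\mathcal S_T)\le V_T(x_1)\le CL^8\,\frac{AH|\mathcal S_T|}{T},\qquad D^*(K)\le|\mathcal S_T|\Big(1+CL^8\,\frac{AH^2K}{T}\Big).$$

*Proof.* By (4), $V_T(x_h)$ is a non-negative supermartingale under every policy. It equals $1$ at each non-terminal node whose state lies outside $\mathcal S_T$. Optional stopping gives $\rho(\mathcal S_T)\le V_T(x_1)$. Monotonicity and (5) give $TV_T(x_1)\le CL^8m_T$. Finally, apply (2). ∎

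*Proof of Theorem 1(a).* Let $T$ be the smallest integer allowed. If the constant in part (a) is large enough, the last bracket in Corollary 1 is at most $1+\varepsilon/2$. Hence

$$D(T)\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,D^*(K)\ge(1-\varepsilon)D^*(K).$$

DIVE does not use $T$, so $D(T)$ is non-decreasing and larger $T$ are covered too. ∎

**Remark 3.** The agent can compute $V_T(x_1)$, so this number is a certificate covering all policies at once. Its rate is optimal up to logarithms (Appendix E).

**Remark 4.** Corollary 1 also bounds the *aware moment* $t(s)=\min\{t:s\in\mathcal S_t\}$ of [1]. If some policy reaches $s$ with probability $p$, then every $T<t(s)$ satisfies $T\le CL^8AH|\mathcal S_T|/p$.

**Corollary 2.** Let the EMDP have deterministic rewards $r(z)\in[0,1]$, observed when $z$ is played. Run DIVE with $r_t=r/H$. With probability at least $1-\delta$, for all $T$,

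$$\sum_{t\le T}\big(V^*(x_1)-V^{\pi^t}(x_1)\big)\le CL^4\sqrt{H^3A\,|\mathcal S_T|\,T},$$

where $V^\pi$ is the expected total reward of $\pi$ and $V^*=\sup_\pi V^\pi$.

*Proof.* Backward induction in (4) gives $V_t\ge V^*/H$. Also $R_T=\sum_tV^{\pi^t}(x_1)/H\le T$. By (5), the regret is at most $CH(L^4\sqrt{m_TT}+L^8m_T)$. If $L^8m_T\le T$, the first term dominates. Otherwise the trivial bound $HT$ is at most $HL^4\sqrt{m_TT}$. ∎

**Comparison with existing results.** Table 1 omits logarithmic factors. For a known finite state space, the rate in Corollary 2 is already attained in [9]. Our main contribution is the last two columns.

*Table 1: Guarantees stated in each work.*

| Method | State space | Regret | Unexplored mass | Slowdown |
|---|---|---|---|---|
| UCBMQ-GA [1] | finite, homeland condition | $\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T$ | – | – |
| MVP [9] | finite, known | $\sqrt{H^3SAT}$ | – | – |
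| Ridel and Cohen [7] | finite, known | – | $S^2AH^3/T$ | – |
| DIVE | countable, unknown | $\sqrt{H^3\lvert\mathcal S_T\rvert AT}$ | $\lvert\mathcal S_T\rvert AH/T$ | $AH^2/\varepsilon$ |

The entry for [7] bounds a related quantity, the total occupancy of poorly covered pairs. DIVE uses the task's rewards for the regret bound and zero rewards for the other two.

### 5.3 Time and Memory

ROSE changes its policy only at nodes visited in the current round. It therefore needs $\mathcal O(AHT)$ arithmetic and dictionary operations, and stores $\mathcal O(AH|\mathcal S_T|)$ numbers. DIVE stores its trajectories, the table $U_t$ and $\mathcal O(\log T)$ value tables. Its running time is polynomial in $A$, $H$ and $T$.

## 6 Conclusion

Complete knowledge of an environment accelerates discovery by a factor that does not grow with the size of the environment. For a $1-\varepsilon$ fraction of the oracle's discoveries, this factor is $AH^2/\varepsilon$ up to logarithms.

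**Applicability.** The guarantee concerns the number of states discovered, and the agent's states need not be the oracle's. The constants are not optimised. The lower bound uses step-dependent transitions, as the model of [1] allows. We leave open the sharp power of $H$ for step-independent transitions, and whether $\mathcal O(AH^2/\varepsilon)$ is attainable without logarithms.

## Appendix A. Concentration and Optimism

Feige's inequality [16] states that if $y_1,\dots,y_b$ are independent non-negative random variables of mean $1$, then $\mathbb P(\sum_iy_i<b+1)\ge1/13$.

**Lemma 1.** Let $y_1,\dots,y_k$ be i.i.d. and non-negative, with mean $\mu$ and variance $\sigma^2$. With probability at least $1-2e^{-g/1000}$,

$$0\le\mu-\operatorname{Low}_g(y_1,\dots,y_k)\le\frac{g\mu}{k+1}+8\sigma\sqrt{\frac g{k+1}}.$$

For $k<g$ this holds surely.

*Proof.* If $k<g$, the error is $\mu\le g\mu/(k+1)$. Otherwise let $B$ be a block sum. Feige's inequality gives $B/(b+1)\le\mu$ with probability at least $1/13$. By Chebyshev's inequality,

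$$\frac B{b+1}<\mu-\frac\mu{b+1}-\frac{8\sigma}{\sqrt{b+1}}$$

has probability at most $1/64$.

By Hoeffding's inequality, the probability that fewer than $g/26$ blocks have the first property is at most $e^{-2g/26^2}$. The probability that at least $g/26$ have the second is at most $e^{-2g(1/26-1/64)^2}$. Both are at most $e^{-g/1000}$. Conclude using $b+1\ge(k+1)/g$. ∎

Define the residual $e_t(z)=U_t(z)-P_zV_t$.

**Lemma 2.** On an event $\mathcal E$ of probability at least $1-\delta/2$, for all $t\ge1$ and $z$,

$$0\le e_t(z)\le\sum_{v\in\mathcal C(t)}\left(\frac{g_tP_z\Delta_v}{k_{t,v}(z)+1}+8\sqrt{\frac{g_t\operatorname{Var}_z(\Delta_v)}{k_{t,v}(z)+1}}\right).\tag{6}$$

*Proof.* Generate transitions from an independent i.i.d. sequence of successors for each pair. Fix $t$, $v\in\mathcal C(t)$, an episode $u\in[v,t)$, a step $h$ and a count $1\le k\le t$. Condition on the history up to the choice of $z=z_h^u$. Then $z$ and $\Delta_v$ are determined, and the next $k$ entries in the sequence of $z$ are i.i.d. with law $P_z$. Apply Lemma 1 to their $\Delta_v$-values.

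Every estimate that uses at least one sample has this form, with $u$ the first episode from $v$ onwards in which $z$ is played. There are at most $Ht^3$ choices of $(v,u,h,k)$. The total failure probability is thus at most

$$\sum_t2Ht^3e^{-g_t/1000}\le\sum_t\frac{\delta}{4t^2}\le\frac\delta2.$$

When no estimate fails, (3) gives $1-\sum_v\hat\mu_{t,v}(z)\ge P_zV_t\ge0$, together with the upper bound in (6). The lower bound follows by induction, since $U_{t-1}(z)\ge P_zV_{t-1}\ge P_zV_t$. ∎

Inequality (4) holds on $\mathcal E$ because $e_t\ge0$.

We also use a standard fact. For adapted variables $y_t\in[0,b]$ with conditional means $\bar y_t$, and fixed $T$ and $\iota>0$, each of

$$\sum_{t\le T}y_t\le2\sum_{t\le T}\bar y_t+b\iota,\qquad \sum_{t\le T}\bar y_t\le2\sum_{t\le T}y_t+2b\iota\tag{7}$$

holds with probability at least $1-e^{-\iota}$. This follows from Markov's inequality and the bounds $\mathbb E_te^{y_t/b}\le e^{2\bar y_t/b}$ and $\mathbb E_te^{-y_t/b}\le e^{-\bar y_t/(2b)}$.

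## Appendix B. Controlling the Increments

Fix $T$, and write $\Lambda=\lfloor\log_2T\rfloor+1$ and $\Phi=\sum_{t\le T}V_t(x_1)$. For $F$ with values in $[0,1]$, define its relative fluctuation

$$\operatorname{Hel}_z(F)=P_z\big(\sqrt F-\sqrt{P_zF}\big)^2\in[0,1].$$

Put

$$M_t(z)=\operatorname{Hel}_z(V_t)+\sum_{\tau\in\mathcal C(t)}\operatorname{Hel}_z(V_\tau-V_t).$$

The term $\tau=t$ vanishes, so for $t\le T$ there are at most $\Lambda$ non-zero terms.

**Lemma 3.** On $\mathcal E$,

$$\sum_{t\le T}\mathbb E_t\sum_hM_t(z_h^t)\le\Lambda\,(2\Phi\log T+H+1).$$

*Proof.* Let $\psi(y)=y\log(e/y)$ on $[0,1]$, with $\psi(0)=0$. It is increasing, concave and subadditive. Its tangent at $1/T$ gives

$$\psi(y)\le y\log T+1/T.$$

The inequality $\log u\le u-1$ at $u=\sqrt{\mu/y}$ gives $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. Averaging with $y=F$ and $\mu=P_zF$ yields

$$\operatorname{Hel}_z(F)\le\psi(P_zF)-P_z\psi(F).\tag{8}$$

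Fix $t$ and $\tau\in\mathcal C(t)$, and let $F=V_\tau-V_t$. For $z=(x,\pi^t(x))$, put $\beta(x)=V_t(x)-P_zV_t$. By (4), $\beta(x)\in[0,1]$ and $P_zV_\tau\le V_\tau(x)$. Thus $P_zF\le F(x)+\beta(x)$, and (8) gives

$$\operatorname{Hel}_z(F)\le\psi(F(x))-P_z\psi(F)+\psi(\beta(x)).$$

Sum along episode $t$ and take expectations. The first two terms telescope, and $\mathbb E_t\sum_h\beta(x_h)=V_t(x_1)$. Therefore

$$\mathbb E_t\sum_h\operatorname{Hel}_{z_h^t}(F)\le\big(F(x_1)+V_t(x_1)\big)\log T+\frac{H+1}T=V_\tau(x_1)\log T+\frac{H+1}T.$$

For $F=V_t$, the same argument applies with $\beta=0$ and gives $V_t(x_1)\log T+1/T$. All these values at $x_1$ are at most $V_{\lceil t/2\rceil}(x_1)$, and $\sum_{t\le T}V_{\lceil t/2\rceil}(x_1)\le2\Phi$. ∎

The next lemma is deterministic. It uses only that the functions $V_t$ decrease.

**Lemma 4.** For each pair $z$ there are $\Omega_1,\dots,\Omega_T\ge0$, with $\sum_v\Omega_v\le C\Lambda^4$, such that

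$$\operatorname{Var}_z(\Delta_v)\le\Omega_v\big(M_t(z)+1/T\big)\qquad\text{whenever }t\le T\text{ and }v\in\mathcal C(t).$$

*Proof.* We omit $z$ from the notation.

**Step 1: Two elementary bounds.** Let $G\ge0$ have mean $\mu$, and let $\theta\ge4\mu$. On $\{G>\theta\}$ we have $G\le4(\sqrt G-\sqrt\mu)^2$, so

$$P[G\mathbf 1\{G>\theta\}]\le4\operatorname{Hel}(G).\tag{9}$$

On that set we also have $(G-\mu)^2\le G^2=\theta G+G\int_\theta^\infty\mathbf 1\{G>y\}\,dy$. On its complement, $(G-\mu)^2\le4\theta(\sqrt G-\sqrt\mu)^2$. Hence

$$\operatorname{Var}(G)\le4\theta\operatorname{Hel}(G)+\int_\theta^\infty P[G\mathbf 1\{G>y\}]\,dy.\tag{10}$$

**Step 2: Dyadic intervals.** For $i\ge0$ and $j\ge1$ with $j2^i\le T$, consider the level-$i$ interval $[j2^i,(j+1)2^i)\cap\{1,\dots,T\}$. Indexed by $(i,j)$, these intervals form a binary forest with $\Lambda$ levels. Its $\Lambda$ roots are those with $j=1$. For $t\in I$ we have $\min I\in\mathcal C(t)$.

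Let $d(I)=P(V_{\min I}-V_{\max I})$. This quantity is monotone under inclusion, and sums to at most $1$ on each level. Define

$$\omega(I)=\max_{t\in I}\frac{\operatorname{Var}(V_{\min I}-V_t)}{M_t+1/T}.$$

Let $t_I$ attain the maximum. Put $F_I=V_{\min I}-V_{t_I}$ and $a_I(y)=P[F_I\mathbf 1\{F_I>y\}]$. Since $\operatorname{Hel}(F_I)\le M_{t_I}$, inequality (10) with $\theta=4d(I)$ gives

$$\omega(I)\le16\,d(I)+\int_0^1\mathbf 1\{d(I)\le y/4\}\,\frac{a_I(y)}{M_{t_I}+1/T}\,dy.\tag{11}$$

**Step 3: Summing one level.** Fix a level $i$ and $y\in(0,1]$. Call an interval *light* if $d(I)\le y/4$. A maximal light interval is a root or a child of a non-light interval. Each level has at most $4/y$ non-light intervals, and maximal light intervals are disjoint. So there are at most $\min\{T,9\Lambda/y\}$ of them.

Fix a maximal light interval $I^*$. List the level-$i$ intervals in its subtree from left to right as $I_1,I_2,\dots$ The function $G_k=V_{\min I^*}-V_{t_{I_k}}$ has mean at most $y/4$, and $G_k\ge\sum_{l\le k}F_{I_l}$. Since $\min I^*\in\mathcal C(t_{I_k})$, inequality (9) gives

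$$4M_{t_{I_k}}\ge P[G_k\mathbf 1\{G_k>y\}]\ge\sum_{l\le k}a_{I_l}(y).$$

Also $\sum_la_{I_l}(y)\le1$. Comparison with an integral now yields

$$\sum_k\frac{a_{I_k}(y)}{M_{t_{I_k}}+1/T}\le4\sum_k\frac{a_{I_k}(y)}{4/T+\sum_{l\le k}a_{I_l}(y)}\le4\log(1+T/4)\le4\Lambda.$$

Summing (11) over level $i$, we obtain

$$\sum_I\omega(I)\le16+4\Lambda\int_0^1\min\{T,9\Lambda/y\}\,dy\le C\Lambda^3.$$

The sum over all levels is at most $C\Lambda^4$.

**Step 4: Defining $\Omega_v$.** Write $v=j2^i$ with $j$ odd. The set $I_v=\{t\le T:v\in\mathcal C(t)\}$ is the interval $(i,j)$. For $t\in I_v$,

$$\operatorname{Var}(\Delta_v)\le2\operatorname{Var}(V_v-V_t)+2\operatorname{Var}(V_{v^-}-V_t).$$

If $j>1$, the parent $I'_v$ of $I_v$ begins at $v^-$, and we take $\Omega_v=2\omega(I_v)+2\omega(I'_v)$. If $j=1$, then $V_{v^-}\equiv1$ and $\operatorname{Var}(V_t)\le4\operatorname{Hel}(V_t)$, so we take $\Omega_v=2\omega(I_v)+8$. Each interval is used at most twice, and $j=1$ occurs $\Lambda$ times. ∎

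## Appendix C. Proof of Theorem 2

For each $T$, take $\iota=\log(8T^2/\delta)$. Apply the first inequality in (7) to $\sum_hM_t(z_h^t)\in[0,H\Lambda]$, and the second to $\sum_he_t(z_h^t)_+\in[0,H]$. With probability at least $1-\delta$, these hold for all $T$ together with $\mathcal E$. Work on this event, on which (4) is already proved.

Fix $T$ and write $m=m_T$. Each of $g_T$, $\Lambda$ and $\iota$ is at most $CL$.

**Step 1: One pair.** Let $\mathcal T_z$ be the set of episodes up to $T$ that play $z$, and let $n_v=|\mathcal T_z\cap I_v|$. As $t$ runs through $\mathcal T_z\cap I_v$, the count $k_{t,v}(z)$ takes the values $0,\dots,n_v-1$. By (6),

$$\sum_{t\in\mathcal T_z}e_t(z)\le g_T(1+\log T)\sum_{v\le T}P_z\Delta_v+16\sqrt{g_T}\sum_{v\le T}\sqrt{n_v\operatorname{Var}_z(\Delta_v)}.$$

Intervals $(v^-,v]$ of equal length are disjoint, so $\sum_vP_z\Delta_v\le\Lambda$. By Lemma 4,

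$$n_v\operatorname{Var}_z(\Delta_v)\le\Omega_v\sum_{t\in\mathcal T_z\cap I_v}\big(M_t(z)+1/T\big).$$

Each $t$ lies in at most $\Lambda$ of the sets $I_v$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{t\in\mathcal T_z}e_t(z)\le CL^3+CL^3\Big(\sum_{t\in\mathcal T_z}\big(M_t(z)+1/T\big)\Big)^{1/2}.$$

**Step 2: All pairs.** Lemma 3 and (7) give $\sum_{t,h}(M_t(z_h^t)+1/T)\le CL^2(\Phi+H)$. Sum Step 1 over the $m$ pairs played. Cauchy–Schwarz and $H\le m$ give

$$\sum_{t,h}e_t(z_h^t)\le CL^4\big(\sqrt{m\Phi}+m\big).$$

By (7), the same bound holds for $\sum_t\mathbb E_t\sum_he_t(z_h^t)$.

**Step 3: Solving for $\Phi$.** The policy $\pi^t$ is greedy and $V_t$ vanishes at terminal nodes. Thus

$$V_t(x_1)=\mathbb E_t\sum_h\big(Q_t(z_h^t)-P_{z_h^t}V_t\big)\le\mathbb E_t\sum_h\big(r_t(z_h^t)+e_t(z_h^t)\big).$$

Hence $\Phi\le R_T+CL^4(\sqrt{m\Phi}+m)$. This implies $\Phi\le2R_T+CL^8m$. Substituting that bound under the square root proves (5). ∎

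## Appendix D. Proof of Theorem 1(b)

Let $\mathcal F_j$ be the history before round $j$, and let $d_j(z)$ be the probability that $\pi_j$ plays $z$. Given $\mathcal F_j$ and the pilot batch, let $w_j(x)$ be the probability that $\pi_j$, started at $x$, raises a flag at $x$ or later. Put $q_j(z)=P_zw_j$. At non-terminal nodes,

$$w_j(x)=\sum_a\pi_j(a|x)\Big[q_j(x,a)+\big(1-q_j(x,a)\big)\phi_j(x,a)\Big]>0.\tag{12}$$

We use the identity

$$\mathbb E\frac1{B+1}=\frac{1-(1-p)^{N+1}}{(N+1)p}\qquad\text{for }B\sim\operatorname{Bin}(N,p),\ p>0.\tag{13}$$

**Lemma 5.** For every round $j$, pair $z$ and non-terminal node $x$,

$$\mathbb E\Big[\frac{q_j(z)}{\hat q_j(z)}\,\Big|\,\mathcal F_j\Big]\le1,\qquad \mathbb E\Big[\frac{\hat w_j(x)}{w_j(x)}\,\Big|\,\mathcal F_j\Big]\le1+\frac1H,\qquad \mathbb E\,w_j(x_1)\le\frac{2cAH}{n}D(T).$$

*Proof.* Condition on $\mathcal F_j$ and omit the index $j$. Given the pilot batch and $N(z)$, the Markov property gives $Y(z)\sim\operatorname{Bin}(N(z),q(z))$. The first claim follows from (13).

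For the second, let $u(z)=\mathbb E[1/(N(z)+1)]$. It does not depend on the pilot batch, and satisfies $u\le1$ and $ndu\le1$. Given the pilot batch, the mean of $\hat q$ is $q+(1-q)u$. Comparing with (12),

$$\frac{\mathbb E[\hat w(x)\mid\text{pilot}]}{w(x)}\le\max\Big\{1,\max_a\frac{u(x,a)N'(x,a)}c\Big\}\le1+\sum_ae^{u(x,a)N'(x,a)-c}.$$

Since $N'\sim\operatorname{Bin}(n,d)$, we have $\mathbb Ee^{uN'}\le e^{nd(e^u-1)}\le e^2$. The right side thus has mean at most $1+Ae^{2-c}=1+1/H$.

For the third, use $w(x_1)\le\sum_zd(z)\phi(z)$ and $\phi\le2c/(N'+1)$. By (13),

$$d(z)\,\mathbb E\phi(z)\le\frac{2c}n\big(1-(1-d(z))^{2n}\big).$$

The last bracket is the probability that $z$ is played in this round. Sum over $z$, take expectations, and use $m_T\le AH|\mathcal S_T|$. ∎

**Step 1: One path.** Fix a path $\xi=(x_1,a_1,\dots,x_\ell)$ with $\ell\le H$, and write $z_h=(x_h,a_h)$. Define

$$Z_j(\xi)=\prod_{h<\ell}\frac{q_j(z_h)}{\hat q_j(z_h)}\cdot\frac{\hat w_j(x_h)}{w_j(x_h)},\qquad G_j(\xi)=w_j(x_1)\prod_{h<\ell}\frac{w_j(x_{h+1})}{q_j(z_h)}.$$

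All denominators are positive. Pad the factors of $Z_j$ with ones until there are $2H$ of them. The AM–GM inequality and Lemma 5 give

$$\mathbb E\big[Z_j^{1/(2H)}\mid\mathcal F_j\big]\le1+\frac1{2H}.$$

Call $\xi$ *noisy* if $\prod_jZ_j(\xi)>e^{2J}$. Iterating the last bound and applying Markov's inequality,

$$\mathbb P(\xi\text{ is noisy})\le e^{J/(2H)-J/H}\le\varepsilon/2.\tag{14}$$

The update rule gives

$$G_j(\xi)Z_j(\xi)=w_j(x_\ell)\prod_{h<\ell}\frac{\pi_j(a_h|x_h)}{\pi_{j+1}(a_h|x_h)}.$$

Suppose that $\xi$ ends at a state outside $\mathcal S_T$. Then $w_j(x_\ell)=1$ in every round. The product over $j$ telescopes, and since $\pi_1$ is uniform, $\prod_jG_jZ_j\ge A^{-H}$. If $\xi$ is not noisy, the geometric mean of the $G_j(\xi)$ is therefore at least $A^{-H/J}e^{-2}\ge e^{-5/2}>1/13$. By AM–GM,

$$\mathbf 1\{\xi\text{ ends outside }\mathcal S_T\}\le\mathbf 1\{\xi\text{ is noisy}\}+\frac{13}J\sum_jG_j(\xi).\tag{15}$$

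**Step 2: The oracle's paths.** Run any oracle for $K$ episodes, independently of ROSE, and let $\mathcal S^*$ be its aware domain. For each $s\in\mathcal S^*$, take the episode prefix that ends at the oracle's first visit to $s$. Sum (15) over these paths. The left side becomes $|\mathcal S^*\setminus\mathcal S_T|$.

By independence and (14), the expected number of noisy paths is at most $(\varepsilon/2)\mathbb E|\mathcal S^*|$.

Enlarge the sum of the $G_j$ to all $KH$ prefixes of the oracle's episodes. Given the run of ROSE, $G_j$ is a martingale along each oracle episode, because $q_j(z)=P_zw_j$. Its initial value is $w_j(x_1)$. Lemma 5 now gives

$$\Big(1-\frac\varepsilon2\Big)\mathbb E|\mathcal S^*|\le D(T)\Big(1+\frac{26\,cAH^2K}n\Big).$$

The hypothesis of Theorem 1(b) ensures $n\ge52\,cAH^2K/\varepsilon$. Taking the supremum over oracles proves (1). ∎

## Appendix E. Proof of Theorem 1(c)

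Let $\ell=\lfloor H/4\rfloor\ge\max\{4,H/5\}$, and let $n$ be the largest power of two not exceeding $\ell/(8\varepsilon)$. The hypotheses give $\ell/(16\varepsilon)<n\le2^\ell$ and $n\le K/2$.

**Construction.** Take a complete binary tree with root $s_1$ and $n$ leaves. At internal states, action $1$ moves left and all other actions move right. At a leaf, action $1$ stays put and all other actions lead to an absorbing sink. The tree and sink have $2n$ states. Add a corridor of $\ell$ states, along which every action moves forward until the absorbing last state. In this *null* EMDP the corridor is unreachable.

A *candidate* consists of a leaf, a step $h\in(\ell,2\ell]$ and an action $a\ne1$. The number of candidates is

$$N=n\ell(A-1)\ge\frac{AH^2}{800\,\varepsilon}.$$

Each can be reached with certainty, and an episode plays at most one. For each candidate, form an EMDP in which that candidate leads to the start of the corridor with probability $p=4/K$, and otherwise to the sink.

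**The oracle.** It visits the tree and the sink in $n$ episodes, then plays the special candidate at least $K/2$ times. It enters the corridor with probability at least $1-e^{-2}>0.86$, and has time to traverse it. Since $2n\varepsilon\le\ell/4$,

$$(1-\varepsilon)D^*(K)\ge(1-\varepsilon)(2n+0.86\,\ell)\ge2n+0.18\,\ell.$$

**The agent.** In the null EMDP, some candidate is played at most $T/N$ times in expectation. Make it the special one, and couple the two runs until the corridor is first entered. The probability of entry within $T$ episodes is at most $pT/N\le0.1$. Hence

$$D(T)\le2n+0.1\,\ell<(1-\varepsilon)D^*(K).\qquad∎$$

**Optimality of the certificate.** For $T\ge N/10$, use the same construction with $p=N/(10T)$. With probability at least $0.9$ the corridor is not found. On that event $|\mathcal S_T|\le2n$, and so $\rho(\mathcal S_T)\ge p\ge AH|\mathcal S_T|/(200\,T)$.
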